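# Affinely stable strong duality for a class of smooth nonconvex cone-constrained optimization problems: A pointwise characterization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study finite-dimensional cone-constrained problems with $m$ objectives and $p$ constraints. We ask when Lagrange strong duality survives every affine perturbation of the objectives and constraints that satisfies Slater's condition. Multipliers are rank-one operators along a fixed interior direction, which is no restriction when $m=1$. For convex-valued set-valued data satisfying a closedness and a recession condition, this property is equivalent to convexlikeness of all perturbed data (Theorem 1). The main result concerns $C^\infty$ data on $\mathbb R^n$ whose Lagrangian is strongly convex for some open set of weights. For such data the property is, like convexity, decided pointwise by derivatives (Theorem 2). If $m+p\ge3$, it holds if and only if every Lagrangian Hessian has either no negative eigenvalue or at least $m+p-1$ of them. If $m+p=2$, it holds if and only if a third-order condition of Dupin type is satisfied. As applications, we determine the quadratic parts for which the S-lemma with $p$ constraints holds for all linear terms, under the usual definiteness assumption (Corollary 1). We also show that, within the smooth class, the possible curvature ranks of the multiplier cones are exactly those allowed by Hurwitz's sums-of-squares problem (Theorem 3).

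**Keywords:** stable strong duality, convexlike mappings, hidden convexity, S-lemma, Morse index, Dupin condition.

## 1. Introduction, Notation and Preliminary Tools

Let $X=\mathbb R^n$, $Y=\mathbb R^m$ and $Z=\mathbb R^p$, where $n,m,p\ge1$. Let $K\subset Y$ and $S\subset Z$ be closed convex pointed cones with nonempty interior. Given $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $C\subset X$, consider the problem

$$(\mathrm{CSP})\qquad \operatorname{WInf}\ \bigcup\{F(x):x\in C,\ G(x)\cap(-S)\ne\emptyset\}.$$

For convex data, the perturbation approach gives strong duality for (CSP) under a qualification condition [1], [2]. This duality is *stable*, meaning that it persists when a linear operator is added to the objective [3], [4]. In [4], Dinh and Long aim at stable strong duality for nonconvex data by assuming only convexlikeness. However, convexlikeness can be destroyed by a linear perturbation.

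**Example 1.** Let $X=Y=Z=\mathbb R$, $K=S=\mathbb R_+$, $C=[0,2]$, $F=0$ and $G(x)=1-x^2$. The pair $(F,G)$ is convexlike on $C$, and Slater's condition holds. After $x$ is added to the objective, the primal value is $1$, whereas the dual value is $\sup_{\mu\ge0}\min\{\mu,2-3\mu\}=1/2$.

Thus Theorems 3 and 5(i) of [4] fail as stated. Their proofs need convexity of every perturbed image set, which does hold for convex data. This leaves open the question of which nonconvex problems have stable strong duality. We perturb the constraints as well as the objective. Otherwise a redundant constraint would make duality trivial for every objective.

The characterizations of strong or stable duality known to us are global. They use closedness of dual sets, $\varepsilon$-subdifferentials or the geometry of the whole image [3], [5], [6], [7]. Explicit nonconvex results mostly concern quadratic data. They include the S-lemma [8], its complex version with two constraints [9], quadratic matrix programs [10], and eigenvalue multiplicity conditions [11], [12].

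We give a necessary and sufficient condition for smooth data, quadratic or not, whose Lagrangian is strongly convex for an open set of weights. The condition involves only second or third derivatives at individual points. Section 2 reduces duality to convexity of the perturbed images. Section 3 proves the pointwise characterization, and Section 4 gives applications.

### Affine Perturbations and the Lagrange Dual

Put
$$W=Y\times Z,\qquad D=K\times S,\qquad k=m+p,\qquad r=k-1,$$
and let $D^+$ be the positive dual cone of $D$. We identify $W$ with $\{0\}\times W\subset X\times W$. Let $H(x)=F(x)\times G(x)$ for $x\in C$ and $H(x)=\emptyset$ otherwise. Set
$$E=\{(x,w):w\in H(x)+D\},\qquad P=\overline{\operatorname{co}}\,E.$$
For $\Lambda=(L,M)\in\mathcal L(X,W)$ define
$$\pi_\Lambda(x,w)=w-\Lambda x,\qquad \Delta_\Lambda=\pi_\Lambda(E)=(H-\Lambda)(X)+D.$$
The mapping $H-\Lambda$ is $D$-convexlike exactly when $\Delta_\Lambda$ is convex. We call $H$ *stably convexlike* if this holds for all $\Lambda$.

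For $b\in Z$, let $(\mathrm{CSP}_{\Lambda,b})$ be the problem with data $F-L$ and $G-M-b$. It satisfies *Slater's condition* if some $(v,z)\in\Delta_\Lambda$ has $z\in b-\operatorname{int}S$.

Recall that $y\in Y$ belongs to the weak infimum $\operatorname{WInf}U$ of a set $U\subset Y$ if and only if
$$y\notin U+\operatorname{int}K\quad\text{and}\quad y+\operatorname{int}K\subset U+\operatorname{int}K.$$
The value of $(\mathrm{CSP}_{\Lambda,b})$ is $\operatorname{WInf}\{v:(v,b)\in\Delta_\Lambda\}$. The objective of its Lagrange dual, called $(\mathrm{CSD}^1)$ in [4], is
$$\Theta(T)=\operatorname{WInf}\{v+T(z-b):(v,z)\in\Delta_\Lambda\},\qquad T\in\mathcal L(Z,Y).$$
Fix $e\in\operatorname{int}K$.

**Definition 1.** (CSP) has *affinely stable strong duality* if the following holds whenever $(\mathrm{CSP}_{\Lambda,b})$ satisfies Slater's condition: each $y\in Y$ in the value of that problem belongs to $\Theta(T)$ for some $T=\mu(\cdot)e$ with $\mu\in S^+$.

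Multipliers of this form are used in [2] and constructed in [4]. By weak duality, Definition 1 implies strong duality in the sense of [4] for all these perturbed problems. For $m=1$ it means a zero gap with dual attainment. For $m\ge2$ we make no necessity claim about duals with arbitrary operator multipliers.

Let $\xi(v)=\min\{t:v\in te-K\}$. This function is sublinear, satisfies $\xi(v+te)=\xi(v)+t$, and is negative exactly on $-\operatorname{int}K$. The set defining $\Theta(T)$ contains $\{v:(v,b)\in\Delta_\Lambda\}$. Hence a point $y$ of the primal value lies in $\Theta(\mu(\cdot)e)$ if and only if
$$\xi(v-y)+\mu(z-b)\ge0\qquad\forall(v,z)\in\Delta_\Lambda. \tag{1}$$

### Faces of the Convexified Epigraph

Let $P^\infty$ be the recession cone of $P$. For set-valued data we assume:

**(H1)** $E$ is nonempty and closed, each set $H(x)+D$ is convex, and $P^\infty$ is pointed and contained in $W$.

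This holds, for example, if $H$ has convex values and a nonempty compact graph. Note that $D\subset P^\infty$. For $q\in P$ let
$$V_q=\{u:q\pm\varepsilon u\in P\text{ for some }\varepsilon>0\}.$$
This is the direction space of the face of $P$ that contains $q$ in its relative interior. We use standard facts on faces and recession cones from [13].

**Lemma 1.** *Assume* (H1).

(i) *Each $\Delta_\Lambda$ is closed.*

(ii) *Every extreme point of $P$ lies in $E$. If $u$ spans an extreme ray of $P^\infty$, then $u=\lim t_ja_j$ for some $a_j\in E$ and $t_j\downarrow0$.*

*Proof.* Since $\ker\pi_\Lambda\cap P^\infty=\{0\}$, the restriction of $\pi_\Lambda$ to $P$ is a proper map. This gives (i).

For (ii), let $E^h$ and $P^h$ be the closed cones generated by $\{1\}\times E$ and $\{1\}\times P$. The convex cone $P^h$ is pointed, so it has a compact base. Therefore $\operatorname{co}E^h$ is closed and equals $P^h$, and every extreme ray of $P^h$ lies in $E^h$. Extreme points of $P$ and extreme rays of $P^\infty$ both give extreme rays of $P^h$. $\square$

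**Lemma 2.** *Assume* (H1) *and let $q\in P\setminus E$. Let $\ell_1,\dots,\ell_r$ be linear functionals on $X\times W$ with no common zero in $V_q\setminus\{0\}$. Then there is a linear functional $\ell_0$ such that*
$$E\cap\Big(q'+\bigcap_{i=0}^r\ker\ell_i'\Big)=\emptyset \tag{2}$$
*for all $\ell_i'$ sufficiently close to $\ell_i$ and all $q'\in P$ sufficiently close to $q$.*

*Proof.* Choose a closed ball of radius $\rho>0$ about $q$ that misses $E$. Put
$$Q=\{u:q+u\in P,\ |u|=\rho\},\qquad Q_0=Q\cap\bigcap_{i\ge1}\ker\ell_i.$$
If $0$ were a convex combination of points of $Q_0$ with positive weights, those points would lie in $V_q$, which is excluded. Since $Q_0$ is compact, some linear functional $\ell_0$ is positive on it. Thus $\max_{i\ge0}|\ell_i|$ is bounded away from zero on $Q$.

For nearby data, the convex set $P\cap(q'+\bigcap_i\ker\ell_i')$ therefore misses the boundary of the ball. It contains $q'$, so it lies inside the ball. $\square$

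Suppose that the restrictions of $\ell_0',\dots,\ell_r'$ to $W$ form a basis of $W^*$. Their common kernel is then $\ker\pi_\Lambda$ for some $\Lambda$, and (2) says that $\pi_\Lambda q'\notin\Delta_\Lambda$.

## 2. Set-Valued Mappings and Convexity of the Perturbed Images

The following theorem shows that the convexity needed in [4] cannot be avoided once the constraints are perturbed too.

**Theorem 1.** *Assume* (H1). *The following are equivalent.*

(i) (CSP) *has affinely stable strong duality.*

(ii) *$H$ is stably convexlike.*

(iii) *$E$ contains every face of $P$ of dimension at most $k-1$.*

*Proof of* (iii) $\Rightarrow$ (ii). Fix $\Lambda$, $q\in P$ and $d\in\operatorname{int}D$. By (H1), the set of $q'\in P$ with $\pi_\Lambda q'=\pi_\Lambda q-td$ for some $t\ge0$ has no nonzero recession direction, so it is compact. Choose an extreme point $q'$ of the subset on which $t$ is largest.

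Then $q'$ is an extreme point of $P\cap\pi_\Lambda^{-1}(\pi_\Lambda q+\mathbb Rd)$. Hence $V_{q'}$ meets the subspace $\pi_\Lambda^{-1}(\mathbb Rd)$, of codimension $r$, only at $0$. So $\dim V_{q'}\le r$ and $q'\in E$. It follows that $\pi_\Lambda q\in\Delta_\Lambda$. Thus $\Delta_\Lambda=\pi_\Lambda(P)$ is convex.

*Proof of* (ii) $\Rightarrow$ (i). If $y$ lies in the primal value, then $(y,b)\notin\operatorname{int}\Delta_\Lambda$. Separation gives a nonzero $(y^*,\mu)\in D^+$ with $y^*(v-y)+\mu(z-b)\ge0$ on $\Delta_\Lambda$. Slater's condition forces $y^*\ne0$. Normalize so that $y^*(e)=1$. Then $y^*\le\xi$, and (1) follows.

*Proof of* (i) $\Rightarrow$ (iii). Fix $s\in\operatorname{int}S$ and put $W_0=\operatorname{lin}\{(e,0),(0,s)\}$.

*Step 1. Let $w_1\in\Delta_\Lambda$ and $u\in W_0$. Then $w_1+u\in\Delta_\Lambda$ in each of the following cases:*

(a) $w_1+tu\in\Delta_\Lambda$ for some $t>1$;

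(b) $u=\lim t_jw_j'$ for some $w_j'\in\Delta_\Lambda$ and $t_j\downarrow0$.

Suppose that $w_1+u\notin\Delta_\Lambda$. Replace $w_1$ by $w_1+\varepsilon(0,s)$, where $\varepsilon>0$ is so small that the new point $w=w_1+u=(v,b)$ is still outside the closed set $\Delta_\Lambda$. The hypotheses are preserved.

Slater's condition now holds at $b$. Indeed, let $\sigma s$ be the $Z$-component of $u$. If $\sigma\ge0$, use the point $w_1-\varepsilon(0,s)$. If $\sigma<0$, use $w_1+tu-\varepsilon(0,s)$ in case (a), and $w_j'$ with $j$ large in case (b).

The least $\tau$ with $(v+\tau e,b)\in\Delta_\Lambda$ is positive, and $v+\tau e$ lies in the primal value. By (1) there is $\mu$ such that the function $\theta(v',z')=\xi(v')+\mu(z')$ satisfies
$$\theta(w'-w)\ge\tau\qquad\forall w'\in\Delta_\Lambda.$$
This function is continuous, positively homogeneous and linear on $W_0$. Taking $w'=w_1$ gives $\theta(u)<0$. Each of (a) and (b) gives $\theta(u)\ge0$, a contradiction.

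*Step 2. A minimal face.* Suppose that (iii) fails. Choose $q\in P\setminus E$ for which $V=V_q$ has least dimension. Then $1\le\dim V\le r$, by Lemma 1(ii).

For $u\in V\setminus\{0\}$, the set $P\cap(q+\mathbb Ru)$ is a segment or a half-line. Its endpoints lie in faces of smaller dimension, hence in $E$. If $u\in W$, it cannot be a segment, because the sets $H(x)+D$ are convex. Thus $V\cap W\subset P^\infty\cup(-P^\infty)$.

Since $P^\infty$ is closed and pointed, and spheres of positive dimension are connected, we get $\dim(V\cap W)\le1$. If this dimension is one, then $V\cap P^\infty$ is a ray. It is the recession cone of a face of $P$, so it is an extreme ray of $P^\infty$.

*Step 3. The case $V\cap W_0\ne\{0\}$.* By Step 2, $q=a+u$, where $a\in E$ and $u\in W_0$ spans an extreme ray of $P^\infty$. Since $\dim V\le r$, Lemma 2 yields $\Lambda$ with $\pi_\Lambda a+u=\pi_\Lambda q\notin\Delta_\Lambda$. This contradicts Lemma 1(ii) and Step 1(b).

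*Step 4. The case $V\cap W_0=\{0\}$.* We first find segments $I_j$ with endpoints in $E$, with unit directions $u_j\notin W$, and with points $q_j\in\operatorname{ri}I_j$, such that
$$q_j\to q,\qquad u_j\to u\in V.$$
If $V\not\subset W$, take a unit vector $u\in V\setminus W$ and the constant sequence $I_j=P\cap(q+\mathbb Ru)$.

Otherwise $q=a+tu$, where $a\in E$, $t>0$, and the unit vector $u$ spans an extreme ray of $P^\infty$. With $a_j$ from Lemma 1(ii), take
$$I_j=[a,a_j],\qquad u_j=\frac{a_j-a}{|a_j-a|},\qquad q_j=a+tu_j.$$
For large $j$ we have $q_j\notin E$. Convexity of the sets $H(x)+D$ then gives $u_j\notin W$.

In both situations $u\notin W_0$ and $V\cap(\mathbb Ru+W_0)=\mathbb Ru$. Choose $\ell_2,\dots,\ell_r$ vanishing on $\mathbb Ru+W_0$ whose common kernel in $V$ is $\mathbb Ru$. Choose $\ell_1$ with $\ell_1(u)\ne0$, and take $\ell_0$ from Lemma 2.

For large $j$ there are functionals $\ell_i'$ close to $\ell_i$ such that $\ell_2',\dots,\ell_r'$ vanish on $\mathbb Ru_j+W_0$. As $u_j\notin W$, every functional on $W$ extends to one that vanishes at $u_j$. So a further arbitrarily small change, preserving these conditions, makes the restrictions of $\ell_0',\dots,\ell_r'$ to $W$ a basis.

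The resulting $\Lambda$ satisfies $\pi_\Lambda q_j\notin\Delta_\Lambda$. Moreover $\ell_i'(\pi_\Lambda u_j)=\ell_i'(u_j)=0$ for $i\ge2$, so $\pi_\Lambda u_j\in W_0$. This contradicts Step 1(a), applied to $\pi_\Lambda(I_j)$. $\square$

**Remark 1.** The implication (iii) $\Rightarrow$ (ii) uses the classical dimension count for extreme points of sections; compare Dubins [14]. The fact that convex projections force a closed set to contain low-dimensional faces of its hull goes back to Barov, Cobb and Dijkstra [15]. The implication (ii) $\Rightarrow$ (i) is the usual separation argument, as in [4]. What we need below is the converse (i) $\Rightarrow$ (ii).

## 3. Duality for Smooth Vector Optimization Problems: A Pointwise Characterization

For $\nu\in W^*$ we write $\nu H=\nu\circ H$. From now on we assume:

**(H2)** $C=X$, the mapping $H$ is single-valued and $C^\infty$, and $\nu H$ is strongly convex for all $\nu$ in some nonempty open subset of $\operatorname{int}D^+$.

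For $D=\mathbb R^k_+$, the last requirement holds if one component of $H$ is strongly convex and all components have Hessians bounded below. For quadratic data it is the usual definiteness assumption [11]. Lagrangians with other weights may be unbounded below.

Fix $\nu_0$ in the open set of (H2). For each $\nu$ in that set, $P\subset\{(x,w):\nu(w)\ge\nu H(x)\}$. Hence (H2) implies (H1). We use the notation
$$\hat x=(x,H(x)),\qquad A(x,\nu)=\nabla^2(\nu H)(x),$$
$$\chi_{x,\nu}(x',w)=\nu\big(w-H(x)-H'(x)(x'-x)\big),\qquad \beta_{x,\nu}(x')=\chi_{x,\nu}(\hat x').$$
Thus $\chi_{x,\nu}$ is affine on $X\times W$, and $\beta_{x,\nu}$ is $\nu H$ minus its tangent plane at $x$. There is $\alpha>0$ such that
$$\beta_{x,\nu_0}(x')\ge\alpha|x'-x|^2\qquad\forall x,x'. \tag{3}$$
The index of a symmetric matrix is its number of negative eigenvalues. We introduce an *index gap condition* and a *Dupin condition*.

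**(IG)** For all $x\in X$ and $\nu\in D^+$, the index of $A(x,\nu)$ is $0$ or at least $k-1$.

**(DC)** If $\nu\in\operatorname{int}D^+$ and $A(x,\nu)\succeq0$ has one-dimensional kernel $\mathbb Ru$, then $\nabla^3(\nu H)(x)[u,u,u]=0$.

Condition (IG) holds automatically when $k=2$.

**Theorem 2** (Pointwise characterization). *Assume* (H2). *The following are equivalent.*

(i) (CSP) *has affinely stable strong duality.*

(ii) *$H$ is stably convexlike.*

(iii) *If $\nu\in D^+$ and $A(x,\nu)$ has index at most $k-2$, then $\beta_{x,\nu}\ge0$ on $X$.*

(iv) *Either $k\ge3$ and* (IG) *holds, or $k=2$ and* (DC) *holds.*

The main difficulty is to obtain global information from (iv). Two lemmas do this. The first shows that kernels of Hessians integrate to complete boundaries of convex sets. Put
$$\mathcal B=\{(x,\nu)\in X\times\operatorname{int}D^+:\ A(x,\nu)\succeq0,\ \dim\ker A(x,\nu)=r\}.$$

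**Lemma 3.** *Assume* (H2) *and* (iv), *and let $(x,\nu)\in\mathcal B$. There is a connected embedded $r$-dimensional submanifold $\Sigma\ni x$, closed in $X$, such that:*

(a) *$T_x\Sigma=\ker A(x,\nu)$ and $\beta_{x,\nu}=0$ on $\Sigma$;*

(b) *the set $\hat\Sigma=\{\hat x':x'\in\Sigma\}$ is the relative boundary of a $k$-dimensional closed convex set $N\subset P$.*

*Proof. Step 1. $\mathcal B$ is a smooth hypersurface, tangent to $\ker A\times\{0\}$ at each point.* Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A(x,\nu)$ relative to the positive definite matrix $A_0=A(x,\nu_0)$. Replacing $\nu$ by $\nu-t\nu_0$ lowers each of them by $t$.

Near a point of $\mathcal B$, the first $r$ eigenvalues are small and separated from the others. They coincide there. Otherwise, for some small $t$, the weight $\nu-t\nu_0\in D^+$ would give an index between $1$ and $r-1$.

Their common value $\lambda$ and its eigenspace therefore depend smoothly on $(x,\nu)$. Locally $\mathcal B=\{\lambda=0\}$, and the derivative of $\lambda$ in the direction $(0,\nu_0)$ is $1$. So $\mathcal B$ is a manifold of dimension $n+r$.

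Differentiate the eigenvalue equation in the direction $(u,0)$ at a point of $\mathcal B$. This gives
$$\nabla^3(\nu H)(x)[u,v,v']=(\partial_u\lambda)\langle A_0v,v'\rangle\qquad\forall v,v'\in\ker A(x,\nu). \tag{4}$$
Let $u\in\ker A(x,\nu)$. If $r=1$, then (4) and (DC) give $\partial_u\lambda=0$. If $r\ge2$, choose a nonzero $v$ in the kernel with $\langle A_0u,v\rangle=0$. Symmetry of the third derivative gives
$$(\partial_u\lambda)\langle A_0v,v\rangle=(\partial_v\lambda)\langle A_0u,v\rangle=0.$$
Again $\partial_u\lambda=0$.

*Step 2. Construction of $\Sigma$.* Regard $\chi:(x,\nu)\mapsto\chi_{x,\nu}$ as a map from $\mathcal B$ to the space of affine functions on $X\times W$. Its differential is
$$d\chi(u,\delta)(x',w)=\chi_{x,\delta}(x',w)-\langle A(x,\nu)u,x'-x\rangle. \tag{5}$$
By Step 1, the kernel of $d\chi$ is $\ker A(x,\nu)\times\{0\}$. Thus $\chi$ has constant rank $n$.

The weight is constant on each fibre of $\chi$. So the fibre component through $(x,\nu)$ has the form $\Sigma\times\{\nu\}$, where $\Sigma$ is a connected embedded $r$-manifold. It satisfies (a), since $\chi_{x,\nu}(\hat x')=\chi_{x',\nu}(\hat x')=0$ for $x'\in\Sigma$.

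By the constant rank theorem, the image $\mathcal T$ of $d\chi$ is the same $n$-dimensional space at all points of $\Sigma\times\{\nu\}$. By (5), its elements vanish on $\hat\Sigma$. Their common zero set is therefore an affine space $\Pi\supset\hat\Sigma$ of dimension $(n+k)-n=k$.

By (3), the graph of $H$ contains no segment. Hence every nonempty open subset of the $(k-1)$-manifold $\hat\Sigma$ affinely spans $\Pi$.

*Step 3. $\Sigma$ is closed.* Fix $g\in\mathcal T$ and put $\gamma(x')=g(\hat x')$. For $x'\in\Sigma$, formula (5) shows that $\nabla\gamma(x')$ lies in the range of $A(x',\nu)$. Using the pseudoinverse, define
$$\omega(x')=\langle A(x',\nu)^\dagger\nabla\gamma(x'),\nabla\gamma(x')\rangle.$$
We claim that $\omega(x')=h(\hat x')$ on $\Sigma$ for a single affine function $h$.

Take a constant rank chart at a point of $\Sigma\times\{\nu\}$. In the image of this chart under $\chi$, choose a smooth curve $f_\varepsilon$ with $f_0=\chi_{x,\nu}$ and $\dot f_0=g$. Put $h=\ddot f_0$. For each nearby $x'\in\Sigma$, the curve lifts to a smooth curve $(x_\varepsilon,\nu_\varepsilon)$ in $\mathcal B$ starting at $(x',\nu)$.

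The functions $\varphi_\varepsilon=f_\varepsilon(\cdot,H(\cdot))$ satisfy
$$\varphi_\varepsilon(x_\varepsilon)=0,\qquad\nabla\varphi_\varepsilon(x_\varepsilon)=0,\qquad\text{and hence}\qquad(\partial_\varepsilon\varphi_\varepsilon)(x_\varepsilon)=0.$$
Differentiating the last two identities at $\varepsilon=0$ gives
$$\nabla\gamma(x')+A(x',\nu)\dot x=0,\qquad h(\hat x')+\langle\nabla\gamma(x'),\dot x\rangle=0.$$
Thus $\omega(x')=h(\hat x')$ locally. Open pieces of $\hat\Sigma$ span $\Pi$, and $\Sigma$ is connected, so $h|_\Pi$ does not depend on the chart. This proves the claim.

The Cauchy–Schwarz inequality and continuity now give
$$\langle\nabla\gamma(x'),u\rangle^2\le h(\hat x')\,\langle A(x',\nu)u,u\rangle\qquad\forall x'\in\operatorname{cl}\Sigma,\ u\in X. \tag{6}$$
Let $x'\in\operatorname{cl}\Sigma$ and $u\in\ker A(x',\nu)$. Applying (6) for every $g\in\mathcal T$ shows that $\hat x'+(u,H'(x')u)\in\Pi$. This point is also a zero of $\chi_{x',\nu_0}$, which by (3) does not vanish identically on $\Pi$. Hence $\dim\ker A(x',\nu)\le k-1=r$.

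By continuity, $A(x',\nu)$ is positive semidefinite and has nullity at least $r$. So $(x',\nu)\in\mathcal B$. Fibre components are closed in $\mathcal B$, and therefore $x'\in\Sigma$.

*Step 4. Proof of* (b). The set $N=\overline{\operatorname{co}}\,\hat\Sigma\subset\Pi\cap P$ has dimension $k$. For $x'\in\Sigma$, the function $\chi_{x',\nu_0}$ is nonnegative and nonconstant on $N$ and vanishes at $\hat x'$. So $\hat\Sigma$ lies in the relative boundary $\operatorname{rbd}N$, which is a topological $r$-manifold.

The set $\hat\Sigma$ is open in $\operatorname{rbd}N$ by invariance of domain, and closed by Step 3. The boundary of a closed convex set with nonempty interior is connected unless it consists of two parallel hyperplanes. That exception is excluded because $\hat\Sigma$ contains no segment. Thus $\hat\Sigma=\operatorname{rbd}N$. $\square$

We apply Lemma 3 as follows. Suppose that $\nu\in D^+$ and $A(x,\nu)$ has index exactly $r$. Let $-\sigma<0$ be its least eigenvalue relative to $A(x,\nu_0)$. Condition (IG), applied to $\nu+(\sigma-\varepsilon)\nu_0$ with $\varepsilon>0$ small, shows that this eigenvalue has multiplicity $r$. Hence $(x,\nu+\sigma\nu_0)\in\mathcal B$. The corresponding manifold $\Sigma$ satisfies
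$$\beta_{x,\nu}(x')=-\sigma\beta_{x,\nu_0}(x')\le-\sigma\alpha|x'-x|^2\qquad\forall x'\in\Sigma. \tag{7}$$

**Lemma 4.** *Assume* (H2) *and* (iv). *If $\nu\in D^+$ and $A(x_0,\nu)\succeq0$, then $\beta_{x_0,\nu}\ge0$ on $X$.*

*Proof.* Suppose that $\beta_{x_0,\nu}(x_1)<0$. Put $\psi=\beta_{x_0,\nu_0}$, and choose $0<t_0<t_1$ with $\beta_{x_0,\nu}(x_1)+t_1\psi(x_1)<0$.

*Step 1. A mountain pass level.* The function $\beta_{x_0,\nu}+t_0\psi$ has a nondegenerate local minimum at $x_0$. So there are a closed ball $B$ about $x_0$ and $\eta>0$ with the following property. For every sufficiently small $\ell\in X$ and all $t\in[t_0,t_1]$, the function
$$\phi_t=\beta_{x_0,\nu}+t\psi+\langle\ell,\cdot-x_0\rangle$$
satisfies
$$\phi_t(x_0)=0,\qquad\phi_t\ge-\eta\ \text{ on }B,\qquad\phi_t\ge\eta\ \text{ on }\operatorname{bd}B,\qquad\phi_t(x_1)<-\eta.$$
By the theorems of Sard and Fubini, we can fix $\ell$ so that, for almost every $t$, all critical points of $\phi_t$ are nondegenerate.

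Let $\kappa(t)$ be the infimum of $\max\phi_t$ over paths from $x_0$ to $\{\phi_t<-\eta\}$. Then $\eta\le\kappa(t)<\infty$, and $\kappa$ is nondecreasing. Fix $t\in(t_0,t_1)$ at which $\kappa$ is differentiable and $\phi_t$ has only nondegenerate critical points. Write $\phi=\phi_t$ and $c=\kappa(t)$.

Let $R=\kappa'(t)+1$ and $\varepsilon_j\downarrow0$. For large $j$ there is a path from $x_0$ to $\{\phi_{t+\varepsilon_j}<-\eta\}$ on which $\phi_{t+\varepsilon_j}\le c+R\varepsilon_j$. This path ends in $\{\phi<-\eta\}$, and along it
$$\phi\le c+\varepsilon_j(R-\psi). \tag{8}$$
Let $\Omega$ be the component of $\{\phi<c\}$ containing $x_0$. By the definition of $c$, we have $\phi\ge-\eta$ on $\operatorname{cl}\Omega$.

*Step 2. $\operatorname{cl}\Omega$ is relatively open in $\{\phi\le c\}$.* Let $x\in\operatorname{bd}\Omega$. Then $\phi(x)=c$, and $x$ is not a local minimizer. By the implicit function theorem or the Morse lemma, $x$ has an open neighborhood $O$ such that $O^-=O\cap\{\phi<c\}$ is dense in $O\cap\{\phi\le c\}$. Moreover $O^-$ is connected, unless $x$ is a critical point of index one, in which case it has two components.

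It suffices to prove $O^-\subset\Omega$. Since $O^-$ meets $\Omega$, only the index-one case needs an argument.

In that case $A(x,\nu+t\nu_0)$ has index one, so $r=1$ by (IG). Also $\phi=c+\beta_{x,\nu+t\nu_0}$. By (7), there is a connected embedded curve $\Sigma$ through $x$, closed in $X$, on which
$$\phi(x')\le c-\sigma\alpha|x'-x|^2.$$
Its tangent at $x$ is a negative direction of the Hessian. So its two branches at $x$ enter the two different components of $O^-$, and at least one branch enters $\Omega$.

If $\Sigma$ were noncompact, the component of $\Sigma\setminus\{x\}$ containing that branch would be unbounded and would lie in $\Omega$. This contradicts $\phi\ge-\eta$ on $\Omega$. Thus $\Sigma$ is a circle. The connected set $\Sigma\setminus\{x\}\subset\{\phi<c\}$ joins the two components of $O^-$, so both lie in $\Omega$.

*Step 3. The contradiction.* By Step 2, the sets $\operatorname{cl}\Omega$ and $\{\phi\le c\}\setminus\operatorname{cl}\Omega$ are closed and disjoint. Choose disjoint open neighborhoods $O_0$ and $O_1$ of them.

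Each path from Step 1 starts in $O_0$ and ends in $O_1$, so it contains a point $z_j\notin O_0\cup O_1$. Then $\phi(z_j)>c$, and (8) gives $\psi(z_j)<R$. By (3), the points $z_j$ have a cluster point $z\notin O_0\cup O_1$. But (8) gives $\phi(z)\le c$, a contradiction. $\square$

*Proof of Theorem 2.* Statements (i) and (ii) are equivalent by Theorem 1.

*Proof of* (ii) $\Rightarrow$ (iii). The form $A(x,\nu)$ is nonnegative on a subspace $X_0$ of codimension at most $k-2$. Choose a linear map $J:X\to\ker\nu\cap\ker\nu_0$ with kernel $X_0$, and put
$$\tilde H(u)=H(x+u)-H(x)-H'(x)u+Ju.$$
The set $\tilde H(X)+D$ is convex and contains $0$. Fix $u'\in X$ and put $w=\tilde H(u')$. For $0<t<1$ we can write
$$tw=\tilde H(u_t)+d_t,\qquad d_t\in D.$$
Applying $\nu_0$ and using (3) gives $\alpha|u_t|^2+\nu_0(d_t)\le t\nu_0(w)$. As $\nu_0\in\operatorname{int}D^+$, we obtain $u_t=O(\sqrt t)$ and $d_t=O(t)$. Consequently $Ju_t=O(t)$.

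Along a subsequence, $u_t/\sqrt t$ therefore converges to some $u\in X_0$ as $t\downarrow0$. Applying $\nu$ gives
$$\beta_{x,\nu}(x+u')=\nu(w)\ge\lim\frac{\beta_{x,\nu}(x+u_t)}t=\tfrac12\langle A(x,\nu)u,u\rangle\ge0.$$

*Proof of* (iii) $\Rightarrow$ (iv). If $\beta_{x,\nu}\ge0$, then $x$ minimizes $\beta_{x,\nu}$. The Hessian at $x$ is then positive semidefinite, and the third derivative vanishes along each null direction. This gives (IG) and (DC).

*Proof of* (iv) $\Rightarrow$ (ii). Fix $\Lambda$ and $w_0\notin\Delta_\Lambda$. We will strictly separate $w_0$ from $\Delta_\Lambda$ by a hyperplane.

Choose $d\in\operatorname{int}D$ with $\nu_0(d)=1$. Put
$$\tilde H=H-\Lambda-w_0,\qquad\zeta(w)=\max\{\nu(w):\nu\in D^+,\ \nu(d)=1\}.$$
Since $\zeta\le0$ exactly on $-D$, the function $\zeta\circ\tilde H$ is positive. It dominates $\nu_0\tilde H$, so it is coercive and has a minimum $2\delta>0$.

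Convolving $\zeta$ with a mollifier gives a smooth convex function $\tilde\zeta$ with
$$|\tilde\zeta-\zeta|<\delta,\qquad\nabla\tilde\zeta\in D^+,\qquad\tilde\zeta(w+td)=\tilde\zeta(w)+t.$$
Let $x$ be a global minimizer of $\tilde\zeta\circ\tilde H$, and put $\nu=\nabla\tilde\zeta(\tilde H(x))$. Then
$$\nu H'(x)=\nu\Lambda,\qquad A(x,\nu)+\tilde H'(x)^{T}\,\nabla^2\tilde\zeta(\tilde H(x))\,\tilde H'(x)\succeq0.$$
The matrix $\nabla^2\tilde\zeta$ annihilates $d$, so its rank is at most $r$. Hence $A(x,\nu)$ has index at most $r$. By (IG), the index is $0$ or $r$.

Suppose that it is $r$. Take $\Sigma$ and $N$ from Lemma 3, satisfying (7), and put $\Psi(q)=\tilde\zeta(\pi_\Lambda q-w_0)$. For $x'\in\Sigma\setminus\{x\}$, the derivative of $\Psi$ at $\hat x$ in the direction $\hat x'-\hat x$ equals $\beta_{x,\nu}(x')<0$. So some $q\in N$ has $\Psi(q)<\Psi(\hat x)$.

Since $\dim N=k$, there is a nonzero vector $u$ parallel to $N$ with $\pi_\Lambda u=-td$ for some $t\ge0$. By (H1), $u\notin P^\infty$. The ray $q+\mathbb R_+u$ therefore meets $\operatorname{rbd}N=\hat\Sigma$ at some point $\hat x''$. Then
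$$\tilde\zeta(\tilde H(x''))=\Psi(\hat x'')\le\Psi(q)<\Psi(\hat x)=\tilde\zeta(\tilde H(x)),$$
contradicting the choice of $x$.

Thus $A(x,\nu)\succeq0$. By Lemma 4, $x$ minimizes $\nu\tilde H$ globally. Using convexity of $\tilde\zeta$, we obtain
$$\nu(w-w_0)\ge\nu\tilde H(x)\ge\tilde\zeta(\tilde H(x))-\tilde\zeta(0)>0\qquad\forall w\in\Delta_\Lambda.$$
So $\Delta_\Lambda$ is an intersection of half-spaces. $\square$

**Remark 2.** The proof adapts ideas from submanifold geometry and critical point theory.

(a) Identity (4) plays the role of the Codazzi equation. That equation makes a multiple principal curvature constant along its curvature surfaces, while for a simple one this constancy is Dupin's condition; see [16].

(b) Step 3 of Lemma 3 is an analogue of Reckziegel's completeness theorem for curvature surfaces [17].

(c) Joining two descending directions by a curvature circle is the simplest case of the cycle construction used by Thorbergsson [18].

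(d) The compactness obtained from (8) is Struwe's monotonicity trick [19]; see also [20].

## 4. Duality for Special Classes of Cone-Constrained Problems

For quadratic data, (DC) is automatic and the Hessians do not depend on $x$. Theorem 2 with $m=1$ and $D=\mathbb R_+^{p+1}$ gives the following exact form of the S-lemma.

**Corollary 1.** *Let $A_0,\dots,A_p$ be symmetric matrices having a positive definite nonnegative combination. The following are equivalent.*

(i) *For all $a_i\in\mathbb R^n$ and $b_i\in\mathbb R$ for which Slater's condition holds, the problem*
$$\inf\{x^TA_0x+a_0^Tx:\ x^TA_ix+a_i^Tx\le b_i,\ i=1,\dots,p\}$$
*has zero Lagrange duality gap with dual attainment.*

(ii) *Every nonnegative combination of $A_0,\dots,A_p$ is positive semidefinite or has at least $p$ negative eigenvalues.*

**Remark 3.** Condition (ii) is automatic in three known cases: for $p=1$ [8], for Hermitian forms with $p=2$ [9], and for $A_i=I_q\otimes\mathbb A_i$ with $q\ge p$ [10]. Wang and Kılınç-Karzan [11], [12] give sufficient conditions for exactness, together with examples showing that some of their multiplicity bounds are optimal. They also characterize convex hull exactness for fixed data under a facial exposedness assumption. Ai and Zhang [21] characterize the gap for individual instances of the two-constraint trust-region problem. Corollary 1 decides, for each definite tuple of quadratic parts, whether any choice of linear terms produces a gap.

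The next result treats ball constraints with a general smooth objective.

**Corollary 2.** *Let $f\in C^\infty(\mathbb R^n)$, and suppose that the least eigenvalue $\lambda(x)$ of $\nabla^2f(x)$ is bounded below. Consider all problems*
$$\inf\{f(x)-a^Tx:\ |x-c_i|^2\le\rho_i^2,\ i=1,\dots,p\}$$
*that satisfy Slater's condition. They all have Lagrange strong duality if and only if:*

- *for $p\ge2$: $\lambda(x)$ has multiplicity at least $p$ wherever it is negative;*
- *for $p=1$: wherever $\lambda(x)$ is negative and simple, its derivative along its own eigenvector is zero.*

*Proof.* Take $H=(f,|x|^2,\dots,|x|^2)$, which satisfies (H2). Its Lagrangian Hessians are $s\nabla^2f+tI$ with $s,t\ge0$. So (IG) is the first condition. For a simple eigenvalue with unit eigenvector $u$ we have $\partial_u\lambda=\nabla^3f[u,u,u]$, so (DC) is the second. $\square$

For example, $f(x)=(|x|^2-1)^2$ has this property exactly when $p\le n-1$. The function $\sum_i(x_i^2-1)^2$ has it for no $p\ge1$.

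With few variables, nonconvex examples are rigid.

**Corollary 3.** *Assume* (H2), *and suppose that $H$ is not $D$-convex. If $n<k-1$, affinely stable strong duality fails. If $n=k-1$, it holds if and only if $H(x)=\psi(x)w+a(x)$, where $w\in W$, $a$ is affine and $\psi$ is strongly convex.*

*Proof.* Some $A(x,\nu)$ with $\nu\in D^+$ has positive index. If duality holds, (IG) gives $n\ge r$.

If $n=r$, this index is exactly $r$, and the manifold $\Sigma$ in (7) is all of $X$. The graph of $H$ then lies in an affine space of dimension $n+1$. So $H=\psi w+a$ with $a$ affine, and $\nu_0(w)\psi$ is strongly convex. Rescaling $w$ gives the stated form.

Conversely, for such $H$ we have $A(x,\nu)=\nu(w)\nabla^2\psi(x)$. This matrix has index $0$ or $n$, and it is singular only when $\nu H$ is affine. So (IG) and (DC) hold. $\square$

Finally, consider the *multiplier cone*
$$\Gamma(x)=\{\nu\in D^+:\beta_{x,\nu}\ge0\text{ on }X\}.$$
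It consists of the weights for which $x$ minimizes a linearly perturbed Lagrangian. It equals $D^+$ for $D$-convex data, and it is $D^+$ cut by a half-space for the mappings $\psi w+a$ of Corollary 3.

We say that $H$ has *curvature rank at least $c$* if, for some $x$, a nonempty relatively open subset of $\operatorname{bd}\Gamma(x)\cap\operatorname{int}D^+$ is a $C^2$ hypersurface whose second fundamental form has rank at least $c$ everywhere. As $\Gamma(x)$ is a cone, necessarily $c\le k-2$.

A *sums-of-squares formula of size $[c,r,s]$* is a bilinear map $B:\mathbb R^c\times\mathbb R^r\to\mathbb R^s$ with $|B(\tau,u)|=|\tau|\,|u|$. Hurwitz's problem asks which sizes occur [22].

**Theorem 3.** *Fix $K$ and $S$, and let $n\ge k$ and $1\le c\le k-2$. The following are equivalent.*

(i) *Some $H:\mathbb R^n\to W$ satisfying* (H2) *has affinely stable strong duality and curvature rank at least $c$.*

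(ii) *There is a sums-of-squares formula of size $[c,\,k-1,\,n-k+1]$.*

*When these hold, $H$ can be chosen quadratic.*

*Proof of* (i) $\Rightarrow$ (ii). Fix the point $x$ and the hypersurface $\mathcal M$ from the definition, and write $A(\nu)=A(x,\nu)$. By Theorem 2,
$$\Gamma(x)=\{\nu\in D^+:A(\nu)\succeq0\}.$$
Choose $\bar\nu\in\mathcal M$ at which the nullity $\rho$ of $A(\bar\nu)$ is least. Then $\rho\ge1$, and the nullity is constant near $\bar\nu$ in $\mathcal M$. For small $\varepsilon>0$ the matrix $A(\bar\nu-\varepsilon\nu_0)$ has index $\rho$. Hence $\rho\ge r$.

Choose coordinates $X=\mathbb R^\rho\times\mathbb R^{n-\rho}$ in which $A(\bar\nu)=\operatorname{diag}(0,I)$ and the upper left block $A_{11}(\nu_0)$ is $I$. For small $\delta$ with $\bar\nu+\delta\in\mathcal M$, constant nullity means that the Schur complement vanishes:
$$A_{11}(\delta)=A_{21}(\delta)^T\big(I+A_{22}(\delta)\big)^{-1}A_{21}(\delta). \tag{9}$$
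Since $\nu_0\in\operatorname{int}\Gamma(x)$, these $\delta$ are parametrized by
$$\delta=\tau+\big(q(\tau)+o(|\tau|^2)\big)\nu_0,\qquad\tau\in T_{\bar\nu}\mathcal M,$$
where $q$ is a positive semidefinite quadratic form of rank at least $c$.

The first-order terms of (9) give $A_{11}(\tau)=0$. The second-order terms give
$$A_{21}(\tau)^TA_{21}(\tau)=q(\tau)I.$$
Restrict $\tau$ to a $c$-dimensional subspace on which $q$ is positive definite, and restrict $u$ to $\mathbb R^r\subset\mathbb R^\rho$. Then $B(\tau,u)=A_{21}(\tau)u\in\mathbb R^{n-\rho}\subset\mathbb R^{n-r}$ is the required formula.

*Proof of* (ii) $\Rightarrow$ (i). The formula implies $n-r\ge r$. Choose linear coordinates
$$\nu=(s,t,\tau,\tau')\in\mathbb R\times\mathbb R\times\mathbb R^c\times\mathbb R^{k-2-c}$$
on $W^*$ such that $(0,1,0,0)\in\operatorname{int}D^+$. Define a quadratic map $H$ on $\mathbb R^r\times\mathbb R^{n-r}$ by
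$$\nu H(u,v)=s|u|^2+2\langle B(\tau,u),v\rangle+t|v|^2.$$
The weight $(\varepsilon,1,0,0)$ with small $\varepsilon>0$ shows that (H2) holds.

In a suitable orthonormal basis, the matrix of $\nu H$ is the direct sum of $tI_{n-2r}$ and $r$ copies of
$$\begin{pmatrix}s&|\tau|\\|\tau|&t\end{pmatrix}.$$
If this block is positive semidefinite, so is the whole matrix. Otherwise the index is at least $r$. Thus (IG) holds, and Theorem 2 applies because $k\ge3$.

Near $(0,1,0,0)$, the boundary of $\Gamma(x)$ is $\{s=|\tau|^2/t\}$. Its second fundamental form has rank $c$. $\square$

**Remark 4.** (a) Under (H2) and affinely stable strong duality, positive curvature rank requires $n\ge2(k-1)$, by Theorem 3 and Corollary 3. The Hurwitz–Radon theorem [22] states that a formula of size $[c,r,r]$ exists if and only if $c\le8a+2^b$, where $r=2^{4a+b}\cdot(\text{odd})$ and $0\le b\le3$. For $k\ge3$, the maximal rank $c=k-2$ therefore occurs with $n=2(k-1)$ exactly when $k\in\{3,5,9\}$. These cases correspond to the complex numbers, the quaternions and the octonions. The first is the setting of [9].

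(b) Clifford algebras are known to enter determinantal representations of quadrics [23]. Theorem 3 shows that restrictions of this kind apply to every problem satisfying (H2) with affinely stable strong duality, whether or not it is quadratic.
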